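\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,bm,mathtools,booktabs,enumerate}
\usepackage[margin=1.2in]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ER}{\exists\mathbb{R}}
\newcommand{\uf}{\underline{f}}
\newcommand{\ub}{\underline{b}}
\newcommand{\uD}{\underline{D}}
\newcommand{\st}{\ \ \mbox{subject to}\ \ }
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\begin{document}

\title{The worst case optimal value with interval data:\\ universality for one absolute value and\\ undecidability for integer variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
If the coefficients of an inequality constrained linear program vary independently in intervals, then the worst case optimal value is given by one linear program. Hlad\'{\i}k asked for a closed-form characterization when absolute values are allowed. We show that there is none. The minimum of an arbitrary polynomial over a box is exactly the worst case optimal value of a problem with a single absolute value, in which two bases suffice for all realizations. Hence this value can be any real algebraic number, and comparing it with zero is complete for the existential theory of the reals. The number two is sharp, since a closed form exists for one basis and, more generally, whenever an optimal solution can be selected continuously. For an unrestricted number of absolute values, the problem is equivalent to deciding existential--universal real sentences that are linear in the universal variables. Finally, we prove that the worst case optimal value of an integer linear program with independent interval coefficients is not computable, even in a fixed dimension.
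\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

\paragraph{Absolute value linear programming.}
An absolute value linear programming (AVLP) problem \cite{HlaHar,Man} can be written as
\begin{align}\label{avlp}
\max\ c^Tx \st Ax-D|x|\leq b,
\end{align}
where $A,D\in\R^{m\times n}$ and $D\geq0$. By the \emph{number of absolute values} we mean the number $k$ of nonzero columns of~$D$. Fixing the signs of the corresponding variables splits \eqref{avlp} into $2^k$ linear programming (LP) problems. A problem with one absolute value is therefore easy as long as its data are exact. We show that this changes completely when the data are intervals.

\paragraph{Notation.}
The all-ones vector is $e$, the diagonal matrix with diagonal $s$ is $\diag(s)$, and $A_B$ consists of the rows of $A$ with indices in~$B$. Absolute values and inequalities of vectors and matrices are meant entrywise. The maximum over an empty set is $-\infty$. Polynomials in an input are written as sums of products, without exponents.

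\paragraph{Interval computation.}
An interval matrix with midpoint $A_c$ and radius $A_\Delta\geq0$ is the set $\bm{A}=[\underline{A},\overline{A}]=\{A;\,|A-A_c|\leq A_\Delta\}$, and likewise for vectors. Its elements are called realizations. All entries vary \emph{independently}, so an uncertain number can never be used in two places. A square interval matrix is regular if all its realizations are nonsingular.

\paragraph{Interval AVLP problem.}
Following Hlad\'{\i}k \cite{Hla}, an interval AVLP problem is the family of problems \eqref{avlp} with $A\in\bm{A}$, $b\in\bm{b}$, $c\in\bm{c}$, $D\in\bm{D}$, where $\uD\geq0$. Its \emph{worst case optimal value} $\uf$ is the infimum of their optimal values. We may fix $b=\ub$ and $D=\uD$, and we write $f(A,c)$ for the resulting optimal value. By \cite{Hla}, we have $\uf\geq\uf^L$, where
\begin{align}\label{fL}
\uf^L=\max\ c_c^Tx-c_\Delta^T|x| \st A_cx+(A_\Delta-\uD)|x|\leq\ub.
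\end{align}

A basis of the LP problem $\max\{c^Tx;\,Ax\leq b\}$ is a set $B$ of $n$ rows with $A_B$ nonsingular. It is optimal if $A_B^{-1}b_B$ is feasible and the multipliers $A_B^{-T}c$ are nonnegative. If they are positive, then $B$ is nondegenerate and the optimal solution is unique. The \emph{relaxation} of an interval AVLP problem is the interval LP problem
\begin{align}\label{relax}
\max\ \bm{c}^Tx \st \bm{A}^*x\leq\bm{b},\qquad
\bm{A}^*=[\underline{A}-\overline{D},\,\overline{A}+\overline{D}].
\end{align}
The problem is \emph{$B$-stable} if $B$ is optimal for all realizations of~\eqref{relax}.

\paragraph{Preliminaries.}
The class $\ER$ consists of the problems reducible in polynomial time to solvability of a system of polynomial equations and inequalities over the reals. It contains NP and is believed to be larger; see~\cite{SchCarMil}. We use four known results.
\begin{enumerate}[(F1)]
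\item If $[A-|C|,A+|C|]$ is regular, then $Ax+C|x|=b$ has a unique solution~\cite{Roh}.
\item It is $\ER$-complete to decide whether a system of equations of the forms $x=1$, $x+y=z$, $xy=1$ has a solution with all variables in $[\frac12,2]$ \cite{AbrAdaMil}.
\item A real formula of length $L$ with integer coefficients and two blocks of quantifiers is equivalent to a quantifier-free one whose integer coefficients have at most $2^{\mathrm{poly}(L)}$ bits \cite[Theorem~14.16]{BasPolRoy}.
\item There is an integer polynomial $U(t,X_1,\dots,X_\ell)$ for which it is undecidable, given $t\in\Z$, whether $U(t,\cdot)$ has a zero in positive integers~\cite{Mat}.
\end{enumerate}

\paragraph{The goal: The worst case optimal value.}
If $\uD=0$, then $\uf=\uf^L$ and \eqref{fL} is equivalent to an LP problem. This follows from a theorem of Rohn and Kreslov\'a \cite{RohKre}: if all realizations of $\bm{A}x\leq\bm{b}$ are solvable, then they have a common solution. For AVLP, Hlad\'{\i}k \cite{Hla} expressed the best case optimal value by one AVLP problem, proved $\uf=\uf^L$ under nondegenerate $B$-stability, and posed the problem of finding a closed form for $\uf$ in general.

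Our main result, Theorem~\ref{thmUniv}, settles this problem in the negative. It also locates the point at which closed forms cease to exist: one absolute value instead of none, and two bases instead of one. We then determine what happens as the number of discrete alternatives grows. Deciding whether $\uf\leq0$ has the following complexity.
\begin{center}
\begin{tabular}{lll}
\toprule
no absolute value & polynomial & \cite{RohKre}\\
$k\geq1$ absolute values, $k$ fixed & $\ER$-complete & Corollary~\ref{corUniv}\\
any number of absolute values & equivalent to sentences \eqref{sentence} & Theorem~\ref{thmGen}\\
integer variables, no absolute value & undecidable & Theorem~\ref{thmInt}\\
\bottomrule
\end{tabular}
\end{center}
All three results exploit the effect behind Example~1 of \cite{Hla}. If an uncertain coefficient multiplies a variable that is positive in one alternative and negative in another, then its worst value may be a compromise inside its interval. We show that such compromises can encode arbitrary polynomial equations.

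The closest earlier results that we know need dependent data. Alefeld, Kreinovich and Mayer \cite{AleKreMay} obtained semialgebraic sets as projections of solution sets of interval equations with linearly dependent coefficients. Boveroux et al.\ \cite{Bov} proved NP-completeness for the extreme optimal values of an LP problem in which one parameter affects many matrix entries. Poss et al.\ \cite{Pos} proved $\ER$-hardness and undecidability for robust problems whose uncertainty set depends on the decision. For independent intervals, the usual hardness results are NP-hardness and co-NP-hardness \cite{HorHlaCer}; interval 0--1 programs were studied in~\cite{GarHla}. We use the word universality in the spirit of Mn\"ev~\cite{Mne}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{General results}

\paragraph{When the lower bound is exact.}
A \emph{continuous rule} is a continuous map $\chi\colon\bm{A}\times\bm{c}\to\R^n$ such that $\chi(A,c)$ is always feasible for the realization $(A,c)$. The lower bound $\uf^L$ is precisely what such rules can guarantee. This is a nonconvex counterpart of the optimality of static solutions under constraint-wise uncertainty~\cite{Ben}. For $s\in[-1,1]^n$, put
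$$
A^s\coloneqq A_c+A_\Delta\diag(s),\qquad c^s\coloneqq c_c-\diag(s)c_\Delta.
$$

\begin{proposition}\label{propCont}
We have $\uf^L=\sup_\chi\,\min_{A\in\bm{A},\,c\in\bm{c}}\,c^T\chi(A,c)$, where $\chi$ ranges over continuous rules. In particular, if some continuous rule always returns an optimal solution, then $\uf=\uf^L$.
\end{proposition}

\begin{proof}
Each feasible point of \eqref{fL} is a constant rule, which gives ``$\leq$''. Conversely, let $\chi$ be a continuous rule. Map $s\in[-1,1]^n$ to the point of $[-1,1]^n$ nearest to $s+\chi(A^s,c^s)$. By Brouwer's theorem, this map has a fixed point~$s$. Put $x=\chi(A^s,c^s)$. Then $x_j>0$ forces $s_j=1$ and $x_j<0$ forces $s_j=-1$, so $\diag(s)x=|x|$. Hence $x$ is feasible for \eqref{fL}, with the objective value $(c^s)^Tx$.
\end{proof}

\begin{corollary}\label{corOne}
The equality $\uf=\uf^L$ holds in each of the following cases.
\begin{enumerate}[(i)]
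\item The function $f$ is finite and continuous, every realization has exactly one optimal solution, and these solutions form a bounded set.
\item The problem is $B$-stable, possibly with degeneracy.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) Along a convergent sequence of realizations, each limit point of the optimal solutions is feasible for the limit realization, and it is optimal by continuity of~$f$. So the optimal solutions form a continuous rule.

(ii) Since $\bm{A}^*_B$ is regular, (F1) gives a point $x^*$ satisfying the rows $B$ of \eqref{fL} as equations. Take $s\in\{\pm1\}^n$ with $\diag(s)x^*=|x^*|$. Then $x^*$ is the basic solution for the matrix $A^s-\uD\diag(s)\in\bm{A}^*$, so it is feasible for~\eqref{fL}. Let $x$ be feasible for the realization $(A^s,c^s)$. Write $|x|-|x^*|=\diag(z)(x-x^*)$ with $z\in[-1,1]^n$. Then
$$
\big(A^s-\uD\diag(z)\big)_B(x-x^*)\leq0.
$$
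By $B$-stability, $c^s$ is a nonnegative combination of the rows of this matrix, so $(c^s)^Tx\leq(c^s)^Tx^*$. Thus $\uf\leq f(A^s,c^s)\leq(c^s)^Tx^*\leq\uf^L$.
\end{proof}

The proof of (ii) shows that nondegeneracy can be dropped from Theorem~1 of \cite{Hla}, as was asked there. With two competing optimal solutions, a new phenomenon appears.

\begin{example}\label{exSqrt}
For $\bm{a}=[1,2]$, consider
\begin{align*}
\max\ x_4 \st &x_1\leq1,\ \ x_2\geq-2,\ \ x_2-\bm{a}x_1\leq0,\\
&x_3=x_1+x_2,\ \ 2x_4+x_1-x_2-|x_3|\leq0.
\end{align*}
This maximizes $\max(x_2,-x_1)$ over the triangle with vertices $(1,a)$, $(-2/a,-2)$ and $(1,-2)$. The optimal value is $\max(a,2/a)$. Hence $\uf=\sqrt2$, while $\uf^L=1$ and both endpoints of $\bm{a}$ give the value~$2$.
\end{example}

\paragraph{Computational complexity.}
From now on, the data are rational. Consider sentences
\begin{align}\label{sentence}
\exists v\in\R^\ell\ \ \forall x\in\R^n:\ \Psi(v,x),
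\end{align}
where $\Psi$ is a Boolean formula whose atoms are polynomial inequalities with integer coefficients, of degree at most one in~$x$. Deciding them is $\ER$-hard. It is also $\Sigma_2^p$-hard, since variables can be restricted to $\{0,1\}$.

\begin{theorem}\label{thmGen}
The following problems are equivalent under polynomial time many-one reductions.
\begin{enumerate}[(a)]
\item Given an interval AVLP problem and $\gamma\in\Q$, is $\uf\leq\gamma$?
\item Does a given interval AVLP problem have an infeasible realization?
\item Is a given sentence \eqref{sentence} true?
\end{enumerate}
If the number of absolute values is fixed, then (a) belongs to $\ER$.
\end{theorem}

\begin{proof}
To reduce (b) to (a), take $c=0$ and $\gamma=-1$.

\emph{From (a) to (c).} The infimum $\uf$ need not be attained, so we need a gap. The inequality $\uf<\gamma+t$ is equivalent to
\begin{align}\label{gap}
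\exists A\in\bm{A},\,c\in\bm{c}\ \ \forall x,y:\ \
\neg\big(y=|x|,\ Ax-\uD y\leq\ub,\ c^Tx\geq\gamma+t\big).
\end{align}
Here $y=|x|$ is a Boolean combination of linear inequalities. Let $L$ be the input length. If $\uf-\gamma$ is finite, then it is a boundary point of the set of $t$ defined by~\eqref{gap}. By (F3), it is a root of a nonzero integer polynomial whose coefficients have $2^{\mathrm{poly}(L)}$ bits. Cauchy's bound gives a fixed polynomial $\varphi$ such that $\uf>\gamma$ implies $\uf>\gamma+t_0$, where $t_0=2^{-2^{\varphi(L)}}$. Thus $\uf\leq\gamma$ if and only if \eqref{gap} holds for $t=t_0$. We define $t_0$ by $\varphi(L)$ squarings of existential variables and obtain a sentence~\eqref{sentence}.

With $k$ absolute values, the universal part of \eqref{gap} says that $2^k$ systems of linear inequalities are infeasible. The Farkas lemma makes this existential, which proves the last claim of the theorem.

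\emph{From (c) to (b).} We transform the formula $\exists x\,\neg\Psi(v,x)$ in four steps.

First, introduce a variable equal to one and variables for all partial products in the monomials. The formula becomes solvability of equations of the form $x_j=v_ix_k$ together with a Boolean formula $\Phi(x)$ whose atoms are linear and free of~$v$. Delete any $v_i$ that does not occur. Multiply the constant terms in $\Phi$ by a new variable $x_0$ and require $x_0>0$. Push the negations into the atoms. Everything is now homogeneous in $x$, so we can replace each strict inequality $a^Tx>0$ by $a^Tx\geq1$. Then $\Phi$ is built from nonstrict inequalities by $\wedge$ and $\vee$.

Second, write $v_i=\alpha_i/\beta_i$ with parameters $\alpha_i,\beta_i\in[-1,1]$. Replace each equation $x_j=v_ix_k$ by $p=\alpha_ir$ and $p'=\beta_ir'$ in fresh variables, and add the conjuncts $r=x_k$, $r'=x_j$, $p=p'$ to~$\Phi$. When this is done for all equations, add for each of them the disjunct $(r'=1\wedge p'=0)$. It can be satisfied exactly when $\beta_i=0$. Thus \eqref{sentence} is true if and only if the new system is unsolvable for some $\alpha,\beta$.

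Third, we make the coefficients independent. Replace each equation $p=\alpha_ir$ by $p\leq\alpha_ir$ and $\bar p\leq\alpha_i\bar r$, adding the conjuncts $\bar p=-p$, $\bar r=-r$ to~$\Phi$. Treat $\beta_i$ in the same way. Then give each occurrence of a parameter its own coefficient $u_l\in[-1,1]$, so that the uncertain rows read $p_l\leq u_lr_l$, with disjoint pairs of variables. For any two occurrences $l,l'$ of the same parameter, add to $\Phi$ the disjunct
$$
r_l=-r_{l'}\ \wedge\ p_l+p_{l'}\geq1.
$$
It implies $(u_l-u_{l'})r_l\geq1$, and it can be satisfied along with all uncertain rows exactly when $u_l\neq u_{l'}$. So each realization in which two copies differ is solvable, and the other realizations behave as before.

Fourth, we express $\Phi$ by absolute values, using the formula for a minimum as in~\cite{HlaHar}. Assign a variable $y$ to each subformula. Require $y\geq a^Tx-a_0$ for an atom $a^Tx\leq a_0$. For a conjunction of subformulas with variables $y',y''$, require $y\geq y'$ and $y\geq y''$. For a disjunction, require $2y\geq y'+y''-|z|$, where $z=y'-y''$ is a new variable. Finally, require $y\leq0$ for the whole formula. These constraints can be met if and only if $\Phi$ holds, and they have the form~\eqref{avlp}.
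\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Two stable bases}

The last reduction uses many absolute values, unbounded solutions and infeasible realizations. We now show that none of this is needed for universality. The plan is to represent the minimum of a polynomial as $\min_u\max(g_+(u),g_-(u))$, where $g_+$ and $g_-$ are the optimal values of two basis stable LP problems. Each of them may use each coefficient $u_j$ only once.

\paragraph{Networks.}
Let $\bm{u}$ be an interval vector of length $q$ with $\underline{u}>0$. A \emph{network} on $\bm{u}$ is a system
\begin{align}\label{net}
\eta=W\xi,\qquad \xi=h+M\eta,\qquad W=\diag(u_1^{\omega_1},\dots,u_q^{\omega_q}),
\end{align}
that has a unique solution for each $u\in\bm{u}$, together with a \emph{value} $g(u)=\alpha_0+\alpha^T\eta$. Here $\omega\in\{\pm1\}^q$ and the rational $M,h,\alpha_0,\alpha$ are fixed. Thus $u_j$ multiplies or divides its \emph{input} $\xi_j$ to give its \emph{output} $\eta_j$. (In robust control, this is a linear fractional representation without repeated parameters.) Put $\lambda^T=\alpha^T(I-WM)^{-1}$. Differentiating \eqref{net} gives
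\begin{align}\label{deriv}
u_j\,\frac{\partial g}{\partial u_j}=\omega_j\lambda_j\eta_j.
\end{align}
The network is \emph{monotone} if no partial derivative of $g$ vanishes at any point of~$\bm{u}$. It is \emph{bounded by $N$} if all entries of $\xi$, $\eta$ and $W\lambda$ lie in $[-N,N]$ for all $u\in\bm{u}$.

\begin{proposition}\label{propTwo}
Let two monotone networks on $\bm{u}$ with values $g_+,g_-$ be given, together with a rational bound $N$ for both. In polynomial time, we can construct an interval AVLP problem with the optimal value function $f(u)=\max(g_+(u),g_-(u))$ and with the following properties.
\begin{enumerate}[(S1)]
\item The matrix $D$ has a single nonzero entry. The only uncertain data are entries $-\bm{u}_1,\dots,-\bm{u}_q$ of $\bm{A}$, which lie in distinct rows and columns.
\item There are two bases such that, for every realization of the relaxation \eqref{relax}, one of them is optimal.
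\item The function $f$ is finite and continuous, every realization has one or two optimal solutions, and these solutions form a bounded set.
\end{enumerate}
\end{proposition}

\begin{proof}
Consider one of the networks. By \eqref{deriv}, each $\lambda_j$ has a constant nonzero sign on~$\bm{u}$. Replacing $(\xi_j,\eta_j)$ by $(-\xi_j,-\eta_j)$ gives a network with the same value and changes the sign of $\lambda_j$ only. So we may assume that $\lambda>0$. The LP problem
$$
\max\ \alpha_0+\alpha^T\eta \st \eta-W\xi\leq0,\ \ \xi-M\eta\leq h
$$
has a square nonsingular matrix. Its multipliers are the positive vectors $\lambda$ and $W\lambda$, because
$$
\lambda^T(\eta-W\xi)+\lambda^TW(\xi-M\eta)=\alpha^T\eta.
$$
Hence its optimal value is $g(u)$. Rename the variables by $(p_j,r_j)=(\eta_j,\xi_j)$ if $\omega_j=1$, and by $(p_j,r_j)=(-\xi_j,-\eta_j)$ if $\omega_j=-1$. In both cases, the $j$th inequality becomes $p_j-u_jr_j\leq0$, up to a positive factor.

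Write $w=(p,r)$ and index the networks by $s=\pm1$. We have obtained affine functions $\phi_s$ and fixed $C_s,h_s$ such that
\begin{align}\label{lps}
g_s(u)=\max\ \phi_s(w) \st p-\diag(u)r\leq0,\ \ C_sw\leq h_s.
\end{align}
All rows of \eqref{lps} together form a nondegenerate optimal basis. The optimal solution $w_s(u)$ and the multipliers $y_s(u)$ of the rows $C_sw\leq h_s$ have entries in $[-N,N]$. The uncertain rows are the same for both values of~$s$.

Compute $K\geq1$ such that $|\phi_s(w)|\leq K$ and $C_sw-h_s\leq Ke$ for both $s$ and all $w\in[-N,N]^{2q}$. Put $L=K(2+qN)$. Our problem maximizes $x_0$ over the variables $x_0,x_1,\sigma,w$, subject to
\begin{subequations}
\begin{align}
x_0-|x_1|&\leq-L,\label{ra}\\
p-\diag(\bm{u})r&\leq0,\label{rb}\\
C_sw+K(s\sigma-1)e&\leq h_s, && s=\pm1,\label{rc}\\
s\sigma&\leq1, && s=\pm1,\label{rd}\\
sx_1-\phi_s(w)+K(s\sigma-1)&\leq Ls\sigma, && s=\pm1.\label{re}
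\end{align}
\end{subequations}
Property (S1) is clear. Fix $u$ and $s$, and maximize $sx_1$ subject to \eqref{rb}--\eqref{re}. Let $B_s$ consist of \eqref{rb} and of the rows of \eqref{rc}--\eqref{re} belonging to this~$s$. Taken as equations, these $2q+2$ rows have the unique solution
$$
\sigma=s,\qquad w=w_s(u),\qquad sx_1=L+g_s(u).
$$
At this point, the rows belonging to $-s$ read
$$
C_{-s}w-h_{-s}\leq2Ke,\qquad -1\leq1,\qquad -\phi_s(w)-\phi_{-s}(w)\leq2K,
$$
and they hold by the choice of~$K$. The multipliers of $B_s$ are those of \eqref{lps} on \eqref{rb} and \eqref{rc}, the number $1$ on \eqref{re}, and $L-K-Ke^Ty_s(u)\geq K$ on~\eqref{rd}. So $B_s$ is a nondegenerate optimal basis, and the above point is the unique maximizer of~$sx_1$.

Consequently, the maximum of $|x_1|$ is $L+\max_sg_s(u)$. This proves the formula for $f$ and (S3). In the relaxation, \eqref{ra} becomes $x_0-\tau x_1\leq-L$ with $\tau\in[-1,1]$. If $s\tau\geq0$, then this row together with $B_s$ is an optimal basis: the new row has multiplier~$1$, and the others are scaled by~$|\tau|$. This proves (S2).
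\end{proof}

\paragraph{Monomials as minima.}
We cannot compare copies of a coefficient as in Theorem~\ref{thmGen}, because both alternatives are already in use. Instead, we rely on the equality case of the inequalities between means, as in geometric programming~\cite{DufPetZen}. Each left-hand side below is a sum of two parts, and each part uses each variable at most once.

\begin{proposition}\label{propMeans}
Let $a_1,\dots,a_d$, $t_1,\dots,t_d$, $z_1,z_2$ be positive. Put
$$
\mu=(a_1\cdots a_d)^{1/(d+1)},\qquad T=t_1\cdots t_d,\qquad
H=\Big(\frac1T+\frac d{z_1}+\frac d{z_2}\Big)^{-1}.
$$
Then
\begin{align}
\sum_{j=1}^dt_ja_j+\frac1T&\geq(d+1)\mu,\label{pos}\\
-(2d+1)^2H+z_1z_2\sum_{j=1}^d\frac{t_j}{a_j}&\geq-(d+1)\mu.\label{neg}
\end{align}
Equality holds in \eqref{pos} if and only if $t_j=\mu/a_j$ for all~$j$. It holds in \eqref{neg} if and only if $z_1=z_2=\mu$ and $t_j=a_j/\mu$ for all~$j$.
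\end{proposition}

\begin{proof}
The $d+1$ summands in \eqref{pos} have geometric mean $\mu$, which gives the first claim. For the second, consider two lists of $2d+1$ numbers. One consists of the numbers $z_1z_2t_j/a_j$ and $d+1$ copies of~$\mu$. The other consists of $T$ and $d$ copies of each of $z_1,z_2$. Both have the geometric mean $G=(z_1^dz_2^dT)^{1/(2d+1)}$. Comparing $G$ with the arithmetic mean of the first list and the harmonic mean of the second, we get
$$
z_1z_2\sum_{j=1}^d\frac{t_j}{a_j}+(d+1)\mu\ \geq\ (2d+1)G\ \geq\ (2d+1)^2H.
$$
Equality means that all numbers in both lists equal~$\mu$. This forces the stated values. Conversely, these values give $T=\mu^{d+1}/\mu^d=\mu$, so they yield equality.
\end{proof}

\paragraph{Universality.}
We can now prove the main result.

\begin{theorem}\label{thmUniv}
Let $P\in\Q[v_1,\dots,v_\ell]$ have degree $d\geq1$, let $\theta>1$ be rational, and put $\Theta=\theta^{d+1}$. In polynomial time, we can construct an interval AVLP problem that satisfies (S1)--(S3) with $\bm{u}\subseteq[\Theta^{-1},\Theta]^q$, and for which
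$$
\uf=\min\ P(v) \st v\in[1,\theta]^\ell.
$$
The set of realizations attaining $\uf$ is homeomorphic to the set of minimizers of $P$ on this box.
\end{theorem}

\begin{proof}
Put $v_0=1$ and write $P=\sum_\nu\pi_\nu v_{i(\nu,1)}\cdots v_{i(\nu,d)}$ with all $\pi_\nu\neq0$. Call a term positive or negative according to the sign of~$\pi_\nu$. By adding the terms $v_i$ and $-v_i$, we ensure that each variable occurs in terms of both kinds.

\emph{Parameters.} The vector $u$ has the following entries:
\begin{itemize}
\item $a_i\in[1,\Theta]$ for $i=1,\dots,\ell$, representing $v_i\coloneqq a_i^{1/(d+1)}\in[1,\theta]$;
\item $t_{\nu1},\dots,t_{\nu d}\in[\Theta^{-1},\Theta]$ for each term $\nu$;
\item $z_{\nu1},z_{\nu2}\in[\Theta^{-1},\Theta]$ for each negative term $\nu$;
\item one balancing parameter $\beta\in[\Theta^{-1},\Theta]$.
\end{itemize}
Put $a_0=1$ and abbreviate $a_{\nu j}=a_{i(\nu,j)}$. Define $\mu_\nu,T_\nu,H_\nu$ as in Proposition~\ref{propMeans}, so that $P(v)=\sum_\nu\pi_\nu\mu_\nu$. With $\kappa_\nu=2|\pi_\nu|/(d+1)$, let
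\begin{align*}
G_+&=\sum_{\pi_\nu>0}\kappa_\nu\sum_{j=1}^dt_{\nu j}a_{\nu j}-(2d+1)^2\sum_{\pi_\nu<0}\kappa_\nu H_\nu,\\
G_-&=\sum_{\pi_\nu>0}\frac{\kappa_\nu}{T_\nu}+\sum_{\pi_\nu<0}\kappa_\nu z_{\nu1}z_{\nu2}\sum_{j=1}^d\frac{t_{\nu j}}{a_{\nu j}}.
\end{align*}
Put $N_0=(2d+1)\Theta^{2d+4}$ and $R=(2d+1)^2N_0\sum_\nu\kappa_\nu$. Then $|G_\pm|\leq R$ on~$\bm{u}$. Define
$$
g_\pm=G_\pm\pm\Lambda(\beta-1),\qquad \Lambda=R/(1-\Theta^{-1}).
$$

\emph{The networks.} Write $[x]$ for the output of a parameter $x$, and let $[a_0]=1$. The following table defines the outputs in two networks.
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{lll}
\toprule
parameter & output for $g_+$ & output for $g_-$\\
\midrule
$\beta$ & $\beta$ & $\beta$\\
$a_i$ & $a_i$ & $1/a_i$\\
$t_{\nu1}$, $\pi_\nu>0$ & $t_{\nu1}[a_{\nu1}]$ & $1/t_{\nu1}$\\
$t_{\nu j}$, $\pi_\nu>0$, $j>1$ & $t_{\nu j}[a_{\nu j}]$ & $[t_{\nu,j-1}]/t_{\nu j}$\\
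$t_{\nu1}$, $\pi_\nu<0$ & $[z_{\nu1}]/t_{\nu1}$ & $t_{\nu1}[a_{\nu1}]$\\
$t_{\nu j}$, $\pi_\nu<0$, $j>1$ & $[t_{\nu,j-1}]/t_{\nu j}$ & $t_{\nu j}[a_{\nu j}]$\\
$z_{\nu1}$ & $z_{\nu1}\big(\frac1d-\frac1d[t_{\nu d}]-[z_{\nu2}]\big)$ & $z_{\nu1}\sum_j[t_{\nu j}]$\\
$z_{\nu2}$ & $[z_{\nu1}]/z_{\nu2}$ & $z_{\nu2}[z_{\nu1}]$\\
\bottomrule
\end{tabular}
\end{center}
Each entry is the parameter or its inverse, multiplied by an affine function of outputs, as \eqref{net} requires. The only cycles occur in the first network and pass through some $z_{\nu1}$. Substitution reduces them to the equation $[z_{\nu1}]H_\nu^{-1}=1$. So both systems have unique solutions, and $g_\pm$ are affine functions of the outputs.

Both networks are monotone. Indeed, the derivatives of $g_+$ are positive with respect to $\beta$, the $a_i$ and the parameters $t$ of positive terms. They are negative with respect to the parameters $t,z$ of negative terms. For $g_-$, all these signs are reversed.

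All inputs and outputs lie in $[N_0^{-1},N_0]$. Each output $\eta_i$ used in $g_\pm$ is either some $H_\nu$, or a sum of products of distinct parameters with exponents~$\pm1$. In both cases, $|u_j\,\partial\eta_i/\partial u_j|\leq\eta_i$. Hence \eqref{deriv} gives $|\lambda_j|\leq\|\alpha\|_1N_0^2$, and each network is bounded by $\Theta N_0^2(1+\|\alpha\|_1)$. All these numbers have polynomial size. Proposition~\ref{propTwo} now yields a problem with $f=\max(g_+,g_-)$.

\emph{The worst case.} By Proposition~\ref{propMeans},
$$
f(u)\ \geq\ \tfrac12(g_++g_-)\ =\ \tfrac12(G_++G_-)\ \geq\ \sum_\nu\pi_\nu\mu_\nu\ =\ P(v).
$$
Fix $v\in[1,\theta]^\ell$. The second inequality is tight for exactly one choice of the parameters $t$ and~$z$. This choice lies in their intervals, since $\mu_\nu,a_{\nu j}\in[1,\Theta]$. The first inequality is then tight exactly for $\beta=1+(G_--G_+)/(2\Lambda)$. This value is admissible too, since $|\beta-1|\leq1-\Theta^{-1}\leq\Theta-1$.

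Thus, among the realizations representing $v$, exactly one has the optimal value $P(v)$, and all others have larger values. This realization is a continuous injective function of $v$ on a compact box. Both claims follow.
\end{proof}

\begin{corollary}\label{corUniv}
Fix $\varepsilon>0$. The following holds for interval AVLP problems with rational data that satisfy (S1)--(S3) with $\bm{u}\subseteq[1-\varepsilon,1+\varepsilon]^q$.
\begin{enumerate}[(i)]
\item Every real algebraic number is the value $\uf$ of such a problem.
\item Every nonempty finite simplicial complex is homeomorphic to the set of worst case realizations of such a problem.
\item Deciding whether $\uf\leq0$ is $\ER$-hard.
\end{enumerate}
For each fixed $k\geq1$, deciding whether $\uf\leq0$ for problems with at most $k$ absolute values is $\ER$-complete.
\end{corollary}

\begin{proof}
An affine substitution maps any full-dimensional rational box to $[1,\theta]^\ell$ and preserves the degree. So we may use any such box, and choose $\theta$ with $\Theta\leq1+\varepsilon$.

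(i) Let $\zeta$ have the minimal polynomial~$\psi$. Since $\psi'(\zeta)\neq0$, there is $h\in\Q[v]$ with $h(\zeta)=-1/\psi'(\zeta)$. Put $P=v+h\psi+C\psi^2$. Then $P(\zeta)=\zeta$ and $P'(\zeta)=0$, and $P''(\zeta)>0$ for a large integer~$C$. So $\zeta$ is the minimum of $P$ on a small rational interval around~$\zeta$.

(ii) For a complex with vertices $1,\dots,\ell$, take $P=(e^Tv-1)^2+\sum_F\prod_{i\in F}v_i$, where $F$ ranges over the nonfaces. On $[0,1]^\ell$, this polynomial is nonnegative and its zero set is the complex.

(iii) Let $P$ be the sum of the squared residuals of a system from (F2). Its degree is at most four, so the substitution takes polynomial time.

Membership in $\ER$ was shown in Theorem~\ref{thmGen}.
\end{proof}

Part (i) excludes closed forms unconditionally. The finite optimal value of an LP or AVLP problem lies in the field generated by its data. Consider any finite expression built from the input by arithmetic operations, radicals, case distinctions, and optimal values of LP or AVLP problems. For rational input, its value is expressible by radicals. However, $\uf$ can be the real root of $v^5-v-1$, which is not. Corollary~\ref{corOne} shows that ``two'' cannot be replaced by ``one'' in either (S2) or (S3).

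The same construction works for mixed-integer programs with a single binary variable. It suffices to require $\sigma\in\{\pm1\}$ and to replace \eqref{ra} and \eqref{re} by $x_0\leq\phi_s(w)+K(1-s\sigma)$ for $s=\pm1$. For $\sigma=s$, the optimal value is then $g_s(u)$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Integer variables}

Bounded integer variables can be expressed by absolute values \cite{HlaHar}, so Theorem~\ref{thmGen} covers them. Unbounded ones offer infinitely many alternatives. We show that they make solvability of all realizations of $\bm{A}x\leq b$ undecidable, although over the reals it is a polynomial time problem~\cite{RohKre}.

\paragraph{Tests.}
Let $u=(u_0,\dots,u_q)\in[0,1]^{q+1}$. A \emph{test} is a system
$$
Cw\leq h,\qquad w_2\leq u_0w_1,\qquad u_jr_j(w)\leq p_j(w)\quad(j=1,\dots,q)
$$
in nonnegative integer variables $w$. Here $C,h$ are integral, and $p_j,r_j$ are affine functions with integer coefficients. A test may ignore a parameter, by taking $p_j=r_j=0$ or by leaving $w_1,w_2$ otherwise unused. A solution $w$ is a \emph{witness against} $u$. Given an integer $\Gamma\geq1$, a witness is \emph{short} if $u_0\|w\|_\infty\leq\Gamma$.

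We need a disjunction of tests. The usual big-$M$ formulation is not available, because witnesses have no fixed bound. We therefore let the big-$M$ constants be uncertain themselves, and we arrange that every realization in which they are too small is solvable.

\begin{proposition}\label{propGate}
Given finitely many tests and $\Gamma$, we can construct a system $\bm{A}x\leq b$, where $b$ is integral and each entry of $\bm{A}$ is an integer or the interval $[0,1]$, with the following properties.
\begin{enumerate}[(i)]
\item If there is $u$ with $u_0>0$ against which no test has a witness, then some realization has no integer solution.
\item If against every $u$ some test has a short witness, then every realization has an integer solution.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\nu$ range over the tests, and let $\kappa$ range over the tests and two more symbols $\mathsf{a},\mathsf{b}$. We use nonnegative integer variables $w^\nu,y_\nu,\tau_\nu,z_\kappa,t_\kappa$ and new parameters $\varepsilon_\kappa\in[0,1]$. Let $p_j^\nu,r_j^\nu$ be the affine functions of test $\nu$ evaluated at $w^\nu$, with their constant terms multiplied by~$y_\nu$. The system is
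\begin{subequations}
\begin{align}
\textstyle\sum_\nu y_\nu+\sum_\kappa z_\kappa&=1,\label{ga}\\
C^\nu w^\nu\leq y_\nu h^\nu,\quad w^\nu&\leq\tau_\nu e &&\text{for all }\nu,\label{gb}\\
\textstyle u_j\sum_\nu r_j^\nu&\leq\textstyle\sum_\nu p_j^\nu &&\text{for all }j\geq1,\label{gc}\\
\textstyle u_0\big(\sum_\kappa t_\kappa-\sum_\nu w_1^\nu\big)&\leq\textstyle2\sum_\kappa z_\kappa-\sum_\nu w_2^\nu,\label{gd}\\
\varepsilon_\nu(\tau_\nu-t_\nu)&\leq\Gamma y_\nu-z_\nu &&\text{for all }\nu,\label{ge}\\
\textstyle\varepsilon_{\mathsf a}\big(\sum_{\kappa\neq\mathsf a}t_\kappa-t_{\mathsf a}\big)&\leq\textstyle2\sum_{\kappa\neq\mathsf a}z_\kappa-z_{\mathsf a},\label{gf}\\
\varepsilon_{\mathsf b}(t_{\mathsf a}-t_{\mathsf b})&\leq2z_{\mathsf a}-z_{\mathsf b}.\label{gg}
\end{align}
\end{subequations}
Each parameter occurs once. To obtain the required form, replace the expression that it multiplies by a new free integer variable, and write equations as pairs of inequalities.

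(i) Take the given $u$ and set all $\varepsilon_\kappa=u_0/3$. Suppose that there is an integer solution. By \eqref{ga}, exactly one of the variables $y_\nu,z_\kappa$ is nonzero, and it equals~$1$.

Suppose that $y_\nu=1$. Adding \eqref{gf} and \eqref{gg} gives $t_{\nu'}=0$ for all tests~$\nu'$. For $\nu'\neq\nu$, row \eqref{ge} then gives $\tau_{\nu'}=0$, so $w^{\nu'}=0$. By \eqref{gb}--\eqref{gd}, $w^\nu$ is a witness against $u$, a contradiction.

Suppose that $z_\kappa=1$. By \eqref{ge} and \eqref{gb}, we have $t_\nu\geq\tau_\nu\geq w_1^\nu$ for all tests. The row containing $\varepsilon_\kappa$ gives $t_\kappa-\tau_\kappa\geq3/u_0$ if $\kappa$ is a test, and $t_\kappa\geq3/u_0$ otherwise. So the left-hand side of \eqref{gd} is at least~$3$. Its right-hand side is at most~$2$, a contradiction.

(ii) Take any realization, and let $\varepsilon_\kappa$ be the largest of the new parameters. If $\varepsilon_\kappa>u_0$, set $z_\kappa=1$, $t_\kappa=\lceil1/\varepsilon_\kappa\rceil$, and all other variables to zero. Then $1\leq\varepsilon_\kappa t_\kappa\leq2$. Only three of the rows \eqref{gb}--\eqref{gg} are nontrivial. They read $\varepsilon_\kappa t_\kappa\geq1$, $u_0t_\kappa\leq2$ and $\varepsilon_{\kappa'}t_\kappa\leq2$, where $\kappa'=\mathsf b$ if $\kappa=\mathsf a$ and $\kappa'=\mathsf a$ otherwise. All three hold.

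If $\varepsilon_\kappa\leq u_0$, take a test $\nu$ with a short witness $w^\nu$ against~$u$. Set $y_\nu=1$, $\tau_\nu=\|w^\nu\|_\infty$, and all other variables to zero. Row \eqref{ge} holds since $\varepsilon_\nu\tau_\nu\leq u_0\tau_\nu\leq\Gamma$, and the other rows are immediate.
\end{proof}

\paragraph{Undecidability.}
It remains to design tests that only the reciprocals of a solution of a Diophantine equation can survive.

\begin{theorem}\label{thmInt}
There are $m$ and $n$ for which the following problem is undecidable. Given $b\in\Z^m$ and an $m\times n$ matrix $\bm{A}$, each entry of which is an integer or the interval $[0,1]$, does $Ax\leq b$ have an integer solution for every $A\in\bm{A}$?

The worst case optimal value of an interval integer linear program is not computable, even if the dimensions are fixed and every realization has the optimal value $0$ or~$1$.
\end{theorem}

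\begin{proof}
Let $P\in\Z[X_1,\dots,X_\ell]$ have degree at most $d$, where $d\geq2$. Consider the polynomial
$$
Q(v)=(v_1\cdots v_\ell)^d\,P(1/v_1,\dots,1/v_\ell).
$$
The parameters are $u_0$ and copies $u_{i1},\dots,u_{iJ}$ of each~$v_i$. We take $J\geq d$ so large that each occurrence of $v_i$ in the monomials of $Q$ can be replaced by a different copy. Call the resulting polynomial $\tilde Q(u)$.

\emph{Polynomial tests.} Let $F(u)$ be an integer polynomial, written as a sum of monomials, in which each parameter occurs at most once. We define a test for $F>0$. It has a variable $k$, and for each monomial $u_{j_1}\cdots u_{j_t}$ it has a chain of variables $k=k_0,k_1,\dots,k_t$. If the coefficient of the monomial is positive, require $k_l\leq u_{j_l}k_{l-1}$ for all~$l$. If it is negative, require the reverse inequalities. Finally, require that the last variables of the chains, weighted by the coefficients, sum to at least~$1$.

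This weighted sum is at most $kF(u)$, so a witness exists only if $F(u)>0$. Conversely, we may round $u_{j_l}k_{l-1}$ down or up, respectively. All variables then stay in $[0,k]$, and the error at the end of a chain is at most its length. Hence, if $F(u)>0$, there is a witness of norm $O(1/F(u))$. Here and below, the constants in $O(\cdot)$ are computable from $P$ and do not depend on $u$ or~$\Gamma$.

\emph{The list of tests.} We use the polynomial tests for
\begin{align}\label{list}
\pm(u_{ij}-u_{i1})\ \ (j>1),\qquad \pm\tilde Q(u),\qquad u_0-\prod_{i=1}^\ell\prod_{j=1}^du_{ij}.
\end{align}
Only the last one involves $u_0$, and it does so in the permitted form. For each $i$, we add the test $u_{i1}\leq0$ and the test
\begin{align}\label{integ}
u_{i1}(4z+1)\leq4k\leq u_{i2}(4z+3)
\end{align}
in the variables $k,z$.

\emph{A zero of $P$ survives all tests.} Let $P(X)=0$ for positive integers~$X_i$. Put $u_{ij}=1/X_i$ and $u_0=(X_1\cdots X_\ell)^{-d}>0$. All polynomials \eqref{list} vanish, and $u_{i1}>0$. System \eqref{integ} reads $4z+1\leq4kX_i\leq4z+3$, which is impossible. So no test has a witness against~$u$.

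\emph{A point without short witnesses gives a zero of $P$.} Suppose that no test has a short witness against~$u$. Put $\delta=u_0/\Gamma$, $v_i=u_{i1}$ and $V=v_1\cdots v_\ell$. We have $v_i>0$, since otherwise the test $u_{i1}\leq0$ has the zero witness. Each polynomial in \eqref{list} is at most $O(\delta)$; this includes the case $\delta=0$. Since polynomials are Lipschitz on the unit cube,
$$
|u_{ij}-v_i|=O(\delta),\qquad |Q(v)|=O(\delta),\qquad \Gamma\delta\leq V^d+O(\delta).
$$
For large $\Gamma$, the last relation gives $\delta\leq2V^d/\Gamma$.

Fix $i$ and put $N=1/v_i\geq1$. Let $X_i$ be an integer nearest to $N$, and let $\rho=|N-X_i|\leq\frac12$. We claim that $\rho=O(\delta N^2)$. Assume $\rho>0$, and take $k=\lceil1/(3\rho)\rceil$ and $z=\lfloor kN\rfloor$. Then $k\rho\in[\frac13,\frac23]$, and therefore $kN-z\in[\frac13,\frac23]$ and $1\leq k\leq z\leq N/\rho$. It follows that
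$$
v_i(4z+1)\leq4k,\qquad v_i(4z+3)\geq4k+v_i/3.
$$
Since $(k,z)$ is not a short witness for \eqref{integ}, either $\delta z>1$ or $(v_i-u_{i2})(4z+3)>v_i/3$. In both cases $z\leq N/\rho$ yields the claim.

As $N/2\leq X_i\leq2N$, we get $|1/X_i-v_i|=\rho/(NX_i)=O(\delta)$. Therefore
$$
|P(X)|=(X_1\cdots X_\ell)^d\,|Q(1/X_1,\dots,1/X_\ell)|=O(V^{-d}\delta)=O(1/\Gamma).
$$
We can compute $\Gamma$ for which this bound is below~$1$. Since $P(X)$ is an integer, $P(X)=0$.

\emph{The reduction.} Apply Proposition~\ref{propGate} with this~$\Gamma$. Every realization has an integer solution if and only if $P$ has no zero in positive integers. Now take $P=U(t,\cdot)$ from (F4). The dimensions of the system are bounded in terms of $\ell$ and $d$, so padding by zeros makes them fixed.

For the second statement, relax \eqref{ga} to ``$\leq1$'' and maximize its left-hand side. The zero vector is always feasible, and the optimal value is $1$ exactly when the original realization has an integer solution.
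\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion}

The worst case optimal value of an interval AVLP problem is given by formula \eqref{fL} when there is no absolute value, one stable basis, or a continuous selection of optimal solutions. With one absolute value and two bases, it is already as general as polynomial minimization over a box, however narrow the intervals are. Exact methods for this case must therefore be able to solve systems of polynomial equations. With unbounded integer variables, no exact method exists. We have not addressed the remaining question of \cite{Hla}, namely the cost of evaluating \eqref{fL} under $B$-stability.

Our results suggest three further questions. Does Theorem~\ref{thmUniv} remain true if the two bases must differ in a single row? Are the problems of Theorem~\ref{thmGen} as hard as arbitrary existential--universal sentences over the reals? What is the least number of integer variables for which Theorem~\ref{thmInt} holds?

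\end{document}
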